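# A sharp relaxation step for frozen-gain rate estimation in reversible linear models with decoupled sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential parameter estimation becomes cheaper when the Kalman gain is computed at the previous estimate and held fixed while the parameter is refitted. The error in that gain then enters the next estimate. This paper studies the resulting feedback for a rate parameter, such as a diffusivity, in reversible linear Gaussian models. We assume an infinite ensemble, frequent observations and a small search interval around the truth. Each refit multiplies the previous error by a factor $\Gamma$. The unmodified iteration is stable at every noise level if and only if the sensors do not mix modes with different decay rates. For one sensor, or a network that decouples into single sensors, we prove $-2<\Gamma\le2/3$ in every dimension and at every noise level. The constant $-2$ is sharp. Hence moving a fraction $\tau$ of the way to the refitted value is stable for all these models exactly when $0<\tau\le2/3$. Arbitrary sensor networks obey a weaker dimension-free bound, and no bound holds without reversibility.

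**KEYWORDS** Data assimilation, frozen Kalman gain, Hardy inequality, parameter estimation, relaxation, reversible system

## 1 | INTRODUCTION

The forecasts of a Kalman filter depend on a physical parameter through the model operator and through the gain. Likelihood methods follow both dependences, by rerunning or differentiating the filter [1, 2]. Sun, Chen and Qiu [3] proposed to follow only the first. They divide time into segments, compute the gains of each segment at the previous estimate, and minimize a weighted forecast error with those gains frozen.

This makes the successive estimates a dynamical system. A wrong estimate gives a wrong gain, and the refitted parameter compensates for it, however long the segment is. It is natural to ask how large the compensation can be, and whether one modification controls it over a whole class of models.

The mechanism has a history. Ljung [4] showed that omitting the derivative of the gain can make the extended Kalman filter biased or divergent. Pastorello, Patilea and Renault [5] analyzed estimators with a frozen nuisance argument under a contraction assumption. Kasahara and Shimotsu [6] used relaxation when contraction fails, with a step that depends on the model. We take the linearized recursion and the idea of relaxation from this literature.

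Two recent papers prove convergence results for neighbouring problems. Bach [7] showed that iterated correction of a constant additive bias converges, a case in which the gain does not depend on the unknown. Simpson and Diehl [8] showed that the limiting prediction error has a unique stationary point in the gain when the dynamics are known, and they suggested alternating updates as a research direction. We know of no earlier model-independent bound on the feedback through a frozen gain.

This paper treats a scalar rate parameter in linear Gaussian models, locally, with an infinite ensemble and frequent observations. It provides:

1. a characterization of the reversible models in which the unmodified iteration is stable at all noise levels;
2. bounds on the feedback in reversible models that are free of the dimension, spectrum and noise level, with a sharp lower constant for decoupled sensors;
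3. the exact range of relaxation steps that work for all reversible models with decoupled sensors, with a limit distribution for the relaxed estimator;
4. examples showing that reversibility cannot be dropped.

The main step is a nonlinear version of Hardy's inequality for the spectral factor of the observations.

Section 2 sets out the model. Section 3 presents the relaxed algorithm and the theorems. Section 4 gives examples, and Section 5 discusses what remains open. All proofs are in the supplementary material (SM) after the references.

## 2 | PROBLEM SETTING AND BACKGROUND

For an observation interval $h>0$, consider the stationary model

$$X_t=\mathcal M_{\theta^*}X_{t-1}+\eta_t,\qquad Y_t=HX_t+e_t,\qquad \mathcal M_\theta=e^{-\theta h\Lambda}. \tag{1}$$

The errors $\eta_t\sim\mathcal N(0,hQ)$ and $e_t\sim\mathcal N(0,h^{-1}I)$ are all independent. The eigenvalues of $\Lambda$ have positive real parts, $Q$ is positive definite and $H\ne0$. A general observation covariance is absorbed into $H$, and we rescale $\Lambda$ so that $\theta^*=1$. We use two assumptions.

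**(R)** *Reversibility.* The matrix $\Lambda Q$ is symmetric. We then choose coordinates in which $Q=I$ and $\Lambda$ is symmetric positive definite.

**(D)** *Decoupled sensors.* In those coordinates, the matrices $H\Lambda^jH^\top$, $j\ge0$, commute.

Assumption R is detailed balance for the underlying diffusion. Assumption D holds for any single sensor. It also holds for a translation-invariant model on a periodic grid with identical sensors on a sublattice, since the matrices are then convolutions.

Let $K_\vartheta$ and $W_\vartheta$ be the steady-state Kalman gain and inverse innovation covariance at the parameter value $\vartheta$. With an infinite ensemble, the frozen-gain forecast and the loss of [3] on the $k$-th segment $\mathcal T_k$, of length $L$, are

$$\hat X^f_{t+1}=\mathcal M_\theta\{\hat X^f_t+K_\vartheta(Y_t-H\hat X^f_t)\},\qquad
\ell_k(\theta|\vartheta)=\sum_{t\in\mathcal T_k}(Y_t-H\hat X^f_t)^\top W_\vartheta(Y_t-H\hat X^f_t). \tag{2}$$

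Let $\psi_t$ and $\chi_t$ be the derivatives of the stationary version of $H\hat X_t^f$ with respect to $\theta$ and $\vartheta$ at $\theta=\vartheta=1$. Define

$$U_h=\mathbb E\,\psi_t^\top W_1\psi_t,\qquad C_h=\mathbb E\,\psi_t^\top W_1\chi_t,\qquad \Gamma_h=-C_h/U_h .$$

These quantities have simple limits as $h\to0$. Write $\int$ for $(2\pi)^{-1}\int_{\mathbb R}d\omega$ along $s=i\omega$, and put $\langle a,b\rangle=\int\operatorname{Re}\operatorname{tr}(ab^*)$, with norm $\|\cdot\|$. Call a rational function *stable* if it vanishes at infinity and has no poles in $\operatorname{Re}s\ge0$. Let $P$ be the stabilizing solution of $\Lambda P+P\Lambda^\top+PH^\top HP=Q$, and set

$$g(s)=H(s+\Lambda)^{-1}PH^\top,\qquad T=I+g,\qquad S=T^{-1}.$$

Define stable functions $a$ and $b$ by

$$a=S\,\frac{d(sg)}{ds},\qquad b+b^*=S(g+g^*)S^*\quad\text{on }s=i\omega. \tag{3}$$

**Lemma 1** *As $h\to0$, $U_h/h\to U=\|a\|^2>0$ and $C_h/h\to C=\langle a,b\rangle$. Hence $\Gamma_h\to\Gamma=-C/U$.*

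## 3 | METHODOLOGY

### 3.1 | Sequential update map

Let $V(\theta|\vartheta)$ be the stationary mean of one term of the loss in (2). At the truth, the innovation is independent of the past. Therefore, at $(1|1)$,

$$\partial_\theta V=0,\qquad\partial_\theta^2V=2U_h,\qquad\partial_\theta\partial_\vartheta V=2C_h. \tag{4}$$

The local minimizer $F(\vartheta)$ of $V(\cdot|\vartheta)$ thus satisfies $F(1)=1$ and $F'(1)=\Gamma_h$. A long segment multiplies a small error by approximately $\Gamma_h$, and a negative value means overshoot.

In particular, if $\Gamma_h\ne0$, the first segment is inconsistent from a nearby wrong initial value. The conditions for consistency in every segment in Theorem 2 of [3] must therefore exclude this situation. They are stated in a supplement that we have not seen.

### 3.2 | Relaxed sequential algorithm

Fix a search interval $\Theta=[1-\delta,1+\delta]$ and a step $\tau\in(0,1]$.

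1. (**Initialization**) Choose $\hat\theta^{(0)}\in\Theta$ and set the analysis state to zero.
2. (**Frozen gain**) In segment $k$, compute $K_\vartheta$ and $W_\vartheta$ at $\vartheta=\hat\theta^{(k-1)}$.
3. (**Refit**) Starting from the current analysis state, find a minimizer $\tilde\theta^{(k)}$ of $\ell_k(\cdot|\hat\theta^{(k-1)})$ over $\Theta$.
4. (**Relaxation**) Set $\hat\theta^{(k)}=(1-\tau)\hat\theta^{(k-1)}+\tau\tilde\theta^{(k)}$.
5. (**Assimilation**) Run the segment with $\theta=\hat\theta^{(k)}$ and the frozen gain, and carry the analysis state forward.

The choice $\tau=1$ is the update of [3]. Step 4 requires no extra model run or gain.

### 3.3 | Theoretical properties

Our main result bounds the multiplier.

**Theorem 2** *Suppose Assumption R holds.*

*(i) For every sensor network, $|\Gamma|<6.2$.*

*(ii) Under Assumption D, $-2<\Gamma\le2/3$.*

*(iii) Let $\Lambda=-\Delta$ on the Fourier modes $0<|n|\le N$ of the three-dimensional torus, with $Q=I$. Let $H$ be $\varepsilon$ times evaluation at a point. For every fixed $\varepsilon>0$, $\Gamma\to-2$ as $N\to\infty$.*

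The next theorem identifies when no relaxation is needed. Replacing $H$ by $\varepsilon H$ multiplies the observation noise by $1/\varepsilon$.

**Theorem 3** *Suppose Assumption R holds, and replace $H$ by $\varepsilon H$. If $H^\top H$ commutes with $\Lambda$, then $-1<\Gamma<0$ for every $\varepsilon>0$. Otherwise $\Gamma$ converges, as $\varepsilon\to0$, to a limit in $(-2,-1)$.*

We now turn to the estimates. Put $m=1-\tau(1-\Gamma)$ and $m_h=1-\tau(1-\Gamma_h)$.

**Theorem 4** *Fix the model and $\tau$. The following statements hold for all sufficiently small $h$ and, given $h$, all sufficiently small $\delta$.*

*(i) Suppose $|m|<1$, and fix beforehand $\varrho$ with $\max(1-\tau,|m|)<\varrho<1$. There is a constant $c$ such that, for all $k$ and $L$,*

$$\mathbb E|\hat\theta^{(k)}-1|\le\varrho^k|\hat\theta^{(0)}-1|+cL^{-1/2}.$$

*If $L\to\infty$ and $k/\log L\to\infty$, then $\sqrt L(\hat\theta^{(k)}-1)$ converges in distribution to $\mathcal N(0,\sigma^2)$, where $\sigma^2=\tau^2/\{U_h(1-m_h^2)\}$.*

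*(ii) Suppose $m<-1$, $\tau>1/2$ and $\hat\theta^{(0)}\ne1$. As $L\to\infty$, each $\hat\theta^{(k)}$ converges in probability to a constant $\theta_k$. The errors $\theta_k-1$ alternate in sign, and $|\theta_k-1|\ge(2\tau-1)\delta$ for all large $k$.*

With $\tau=1$, case (ii) means that the limiting estimates end up alternating between the endpoints of $\Theta$. By Theorem 3, this happens in every reversible model whose sensors mix decay rates, once the observations are noisy enough.

**Corollary 5** *Every $\tau\in(0,2/3]$ gives case (i) of Theorem 4 for all models satisfying R and D. Every $\tau\in(2/3,1]$ gives case (ii) for some such model. Under R and D, the step $\tau=1/2$ allows $\varrho=6/7$ and gives $\sigma^2\le5/(6U_h)$ for small $h$.*

Here $1/U_h$ is the asymptotic variance of a single-segment fit with the gain frozen at the true parameter. The half step improves on it by pooling segments.

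**Proposition 6** *Without Assumption R, $\Gamma$ is unbounded above and below, even among models with six states and two sensors.*

When $\Gamma>1$ we have $m>1$ for every $\tau>0$, so no relaxation step makes the truth attracting.

## 4 | EXAMPLES

The examples are exact calculations; no simulations are reported.

### 4.1 | Two modes and one sensor

Take $\Lambda=\operatorname{diag}(1,9)$, $Q=I$ and $H=\varepsilon(1,\sqrt{27})$. Formula (S9) in the SM gives $\Gamma\to-25/19$ as $\varepsilon\to0$. In this limit the unmodified iteration amplifies a small error by about 32% per segment. The half step multiplies it by $-3/19$.

### 4.2 | Diffusion models

Consider a discretized water column with diffusivity $\theta\kappa(z)$, white forcing and an absorbing boundary, observed by one surface sensor. Assumptions R and D hold for every positive profile $\kappa$, so the half step is locally stable at any resolution and noise level.

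For the three-dimensional heat equation, Theorem 2(iii) shows that instability does not require large noise. At any fixed noise level, refining the model eventually destabilizes every step $\tau>2/3$. The reason is that the autocovariance at a point behaves like $t^{-1/2}$, the extremal profile of Hardy's inequality.

## 5 | CONCLUSION AND DISCUSSION

Freezing the gain can make a correctly specified model oscillate around its true parameter. For rate parameters in reversible linear models with decoupled sensors, the overshoot factor is always less than two. Averaging the old and new estimates therefore restores local convergence.

Several questions remain. We do not claim that the upper bound $\Gamma\le2/3$ is sharp. For networks violating D, we have proved that the half step is stable at large noise, but not at every noise level. The thresholds on $h$ and $\delta$ depend on the model. Finite ensembles, several parameters and nonlinear dynamics are not covered.

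## SUPPLEMENTARY MATERIAL

For stable $a,b$, closing the contour gives $\int\operatorname{tr}(ab)=0$. Hence $\|b\|^2=\frac12\int\|b+b^*\|_F^2$, and in the scalar case $\langle a,b\rangle=2\int\operatorname{Re}a\operatorname{Re}b$. For real scalar stable $b$ and $\beta>0$, the Poisson formula and the Cauchy–Schwarz inequality give

$$b(\beta)=\int\frac{2\beta\operatorname{Re}b}{\beta^2+\omega^2},\qquad\|b\|^2\ge2\beta\,b(\beta)^2. \tag{S1}$$

Multiplying the Riccati equation by resolvents gives the standard return difference identity [9]:

$$TT^*=I+\phi,\qquad\phi(\omega)=H(i\omega+\Lambda)^{-1}Q(i\omega+\Lambda)^{-*}H^\top. \tag{S2}$$

The matrix $D=\Lambda+PH^\top H$ has eigenvalues with positive real parts, and $H(s+D)^{-1}=SH(s+\Lambda)^{-1}$. In particular, $I-S$ is stable. We write $f=d(sg)/ds$, so that $a=Sf$.

### S1 | Proof of Lemma 1

The forecast covariance solves $P=\mathcal M_\vartheta(P-K_\vartheta HP)\mathcal M_\vartheta^\top+hQ$, with $K_\vartheta=PH^\top W_\vartheta$ and $W_\vartheta=h(I+hHPH^\top)^{-1}$. After division by $h$, this equation extends analytically to $h=0$, where it reads

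$$\vartheta(\Lambda P+P\Lambda^\top)+PH^\top HP=Q.$$

Its derivative in $P$ at $\vartheta=1$ is the invertible map $Z\mapsto DZ+ZD^\top$. So the stabilizing solution is smooth in $(\vartheta,h)$ near $(1,0)$, and $\dot P=\partial_\vartheta P$ at that point satisfies

$$D\dot P+\dot PD^\top=-(\Lambda P+P\Lambda^\top). \tag{S3}$$

Differentiate (2). The forecast and its two derivatives obey a linear recursion driven by the innovations. Up to relative errors $O(h)$ in the coefficients, it is the Euler scheme for

$$dx=-\Lambda x\,dt+PH^\top d\nu,\qquad dx_1=-(Dx_1+\Lambda x)\,dt,\qquad dx_2=-Dx_2\,dt+\dot PH^\top d\nu,$$

where $\nu$ is standard Brownian motion. This system is exponentially stable, so the stationary covariances converge.

The transfer function from $\nu$ to $Hx_1$ is $-SH\Lambda(s+\Lambda)^{-2}PH^\top=-a$. The one to $Hx_2$ is $-b$, where $b=-H(s+D)^{-1}\dot PH^\top$. By (S3),

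$$b+b^*=H(s+D)^{-1}(\Lambda P+P\Lambda^\top)(s+D)^{-*}H^\top=S(g+g^*)S^*,$$

which agrees with (3). Parseval's identity gives the two limits. Finally, $a=0$ would force $g=0$ and then $\phi=0$, which is impossible. ∎

### S2 | Inequalities for one pole

For $\beta\ge0$, put $\rho_\beta(\omega)=\omega^2/(\beta^2+\omega^2)$.

**Lemma S1** *For finitely many real $x_j$ and $\lambda_j>0$, let*

$$f(s)=\sum\frac{x_j}{(s+\lambda_j)^2},\qquad\gamma(\omega)=\sum\frac{x_j}{\lambda_j^2+\omega^2},\qquad E=\int\rho_\beta|f|^2.$$

*Then*

$$\text{(a) }\int\rho_\beta\gamma^2\le\tfrac{14}3E,\qquad
\text{(b) }2\int\rho_\beta^2\gamma^2\le4E+0.24\,\beta f(\beta)^2,\qquad
\text{(c) }\int(\omega\rho_\beta')^2\gamma^2\le\tfrac23E.$$

*Proof.* By scaling take $\beta=1$; the case $\beta=0$ follows by dominated convergence. For $n\ge0$ define

$$M_n=\sum_j\frac{x_j}{(1+\lambda_j)^2}\Big(\frac{1-\lambda_j}{1+\lambda_j}\Big)^n,\qquad A_n=(n+1)M_n-(n-1)M_{n-2},\qquad B_n=M_n-M_{n-1},$$

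with $M_{-1}=M_{-2}=0$. Put $\omega=\tan(\varphi/2)$ and $z=(1-s)/(1+s)=e^{-i\varphi}$. Summing geometric series gives

$$sf=\sum A_nz^n,\qquad y:=\omega\gamma=2\sum M_n\sin(n+1)\varphi,\qquad f(1)=M_0.$$

Since $d\omega/(1+\omega^2)=d\varphi/2$ and $\rho_1=(1-\cos\varphi)/2$,

$$E=\tfrac12\sum A_n^2,\qquad\int\rho_1\gamma^2=\sum M_n^2,\qquad2\int\rho_1^2\gamma^2=\tfrac12\sum B_n^2.$$

(a) We have $(n+1)M_n=A_n+A_{n-2}+\cdots$. Let $\bar A_n$ be the average of these $\lfloor n/2\rfloor+1$ terms. Then $M_0=\bar A_0=A_0$, and $|M_n|\le\frac23|\bar A_n|$ for $n\ge1$.

Hardy's inequality [10] says that the running averages of a sequence have at most four times its sum of squares. Applied to each parity, it gives $\sum\bar A_n^2\le4\sum A_n^2$. Thus

$$\sum M_n^2\le\tfrac59A_0^2+\tfrac{16}9\sum A_n^2\le\tfrac73\sum A_n^2.$$

(b) The identity

$$M_0^2+\sum(2A_nB_n-B_n^2)=\sum(n+1)(M_n-M_{n+2})^2$$

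holds because both sides equal $M_0^2+2\sum nM_n^2-2\sum(n+1)M_nM_{n+2}$. Therefore

$$4\sum A_n^2-\sum B_n^2=\sum(2A_n-B_n)^2+2\sum(n+1)(M_n-M_{n+2})^2-2M_0^2 .$$

Keep $n=0,1,2$ in the first sum on the right and $n=0$ in the second. This leaves $I_1^2+I_2^2+2I_3^2-M_0^2$, where

$$I_1=3M_1+M_0,\qquad I_2=5M_2+M_1-2M_0,\qquad I_3=M_0-M_2.$$

Since $8M_0=-I_1+3I_2+15I_3$, Cauchy–Schwarz gives $64M_0^2\le122.5\,(I_1^2+I_2^2+2I_3^2)$. Hence $\sum B_n^2\le4\sum A_n^2+0.48M_0^2$.

(c) Expand $w=y\sin\varphi=\sum_{n\ge1}w_n\sin n\varphi$ on $[0,\pi]$, and put $J=\sum_{n\text{ odd}}w_n/n$. Then $A_0=\pi^{-1}\int_0^\pi w\,d\varphi=2J/\pi$. Also $\operatorname{Im}(sf)=y_\varphi\sin\varphi$, so integration by parts gives

$$\sum_{n\ge1}A_n^2=\frac2\pi\int_0^\pi y_\varphi^2\sin^2\varphi\,d\varphi=\frac2\pi\int_0^\pi(w_\varphi^2-w^2)\,d\varphi=\sum(n^2-1)w_n^2 .$$

The left side of (c) equals $(4\pi)^{-1}\int_0^\pi(1+\cos\varphi)w^2d\varphi=\frac18\sum(w_n^2+w_nw_{n+1})$. So we must show

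$$\sum(w_n^2+w_nw_{n+1})\le\tfrac83\sum(n^2-1)w_n^2+\tfrac{32}{3\pi^2}J^2 .$$

Use $w_1w_2\le w_1^2/26+13w_2^2/2$, and $2w_nw_{n+1}\le w_n^2+w_{n+1}^2$ for $n\ge2$. The left side is then at most $\frac{27}{26}w_1^2+8w_2^2+2\sum_{n\ge3}w_n^2$. Since $\frac83(n^2-1)-2\ge2n^2$ for $n\ge3$, it suffices that

$$\tfrac{27}{26}w_1^2\le\tfrac{32}{3\pi^2}J^2+2\sum_{n\ge3}n^2w_n^2 .$$

This follows by applying Cauchy–Schwarz to $w_1=J-\sum_{n\ge3,\text{ odd}}w_n/n$, because $3\pi^2/32+\sum_{n\ge3,\text{ odd}}1/(2n^4)<0.94<26/27$. ∎

### S3 | Structure of reversible models

Assume R. Let $\lambda_j$ be the distinct eigenvalues of $\Lambda$, with projections $\Pi_j$, and put $\mu_j=H\Pi_jH^\top$. Then $\phi=\sum\mu_j/(\lambda_j^2+\omega^2)$ is real, and $g=\sum r_j/(s+\lambda_j)$ with real matrices $r_j$. With $x_j=\lambda_jr_j$, the function $f$ and the entrywise real part $\gamma=\operatorname{Re}g$ have the form in Lemma S1.

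Diagonalize $\Lambda^2+H^\top H=\sum_{j\ge1}\beta_j^2v_jv_j^\top$, with $\beta_j>0$. By (S2) and the Woodbury formula,

$$u:=S^*S=(I+\phi)^{-1}=\sum_{j\ge0}\Omega_j\rho_{\beta_j}. \tag{S4}$$

Here $\beta_0=0$, $\Omega_0=u(0)$, and $\Omega_j=Hv_jv_j^\top H^\top/\beta_j^2$ for $j\ge1$. The $\Omega_j$ are positive semidefinite and sum to $I$. This mixture reduces weighted estimates to Lemma S1.

Now suppose there is one sensor, and discard the indices with $\mu_j=0$. The function $T$ has no zeros in $\operatorname{Re}s\ge0$ and tends to one at infinity, so it is positive on $[0,\infty)$. Taking residues in $T(s)T(-s)=1+\sum\mu_j/(\lambda_j^2-s^2)$ gives

$$\mu_j=2x_jT(\lambda_j). \tag{S5}$$

Hence $x_j>0$, then $T(\lambda_j)>1$, and so $2x_j\le\mu_j$.

It follows that $T$ decreases between its poles and has simple negative zeros $-\kappa_i$, at which $S$ has negative residues. As $S(0)>0$ and $S(\infty)=1$,

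$$S(s)=\sum_{i\ge0}\pi_i\frac s{s+\kappa_i},\qquad\kappa_0=0,\quad\pi_i\ge0,\quad\sum\pi_i=1.$$

Finally, (3) becomes

$$a=1-S-sS'/S,\qquad\operatorname{Re}b=u\gamma=\operatorname{Re}S-|S|^2. \tag{S6}$$

**Lemma S2** *For one sensor, if $\beta>0$ and $S(\beta)\le1/2$, then $b(\beta)\le a(\beta)$.*

*Proof.* Rescale so that $\beta=1$. Let $Z$ take the value $1/(1+\kappa_i)$ with probability $\pi_i$, and put $p=S(1)=\mathbb EZ$. Since $S'(1)=\mathbb EZ(1-Z)$, equation (S6) gives $a(1)=\operatorname{Var}(Z)/p$.

Let $G(s)=\{S(s)-p\}/(s-1)$, which is stable. The Poisson formula and (S6) give

$$b(1)=p-\int\frac{2|S|^2}{1+\omega^2}=p(1-p)-2\|G\|^2.$$

Put $\sigma=(1-p)/p\ge1$. Then $G(\sigma)=\mathbb E\,q(Z)$, where $q(z)=z(1-z)/\{1+(\sigma-1)z\}$. Direct calculation shows

$$q(z)=\frac p2+q'(p)(z-p)-\frac{\sigma(z-p)^2}{4(1-p)^2\{1+(\sigma-1)z\}}.$$

The last factor in the denominator is at least one, so $G(\sigma)\ge p/2-a(1)/\{4(1-p)\}$. By (S1),

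$$2\|G\|^2\ge4\sigma G(\sigma)^2\ge4\sigma\{pG(\sigma)-p^2/4\}\ge p(1-p)-a(1).$$

Thus $b(1)\le a(1)$. ∎

### S4 | Proof of Theorem 2

**Part (i).** Write $g=\gamma-i\xi$ with real matrices $\gamma,\xi$. Since $TT^*$ is real,

$$\xi-\xi^\top=\gamma\xi^\top-\xi\gamma^\top,\qquad TT^*=(I+\gamma)(I+\gamma)^\top+\xi\xi^\top.$$

The first identity gives $g+g^*=\gamma Z^*+Z\gamma^\top$ with $Z=I+i\xi$. The second, together with $TT^*\ge I$, shows that $S\xi$ and $S$ have operator norm at most one. Thus $SZ$ has norm at most two, and $\|b+b^*\|_F\le4\|S\gamma\|_F$.

Use (S4), and apply Lemma S1(a) to each entry of $\Omega_j^{1/2}f$:

$$\|b\|^2\le8\sum_j\int\rho_{\beta_j}\|\Omega_j^{1/2}\gamma\|_F^2\le\frac{112}3\sum_j\int\rho_{\beta_j}\|\Omega_j^{1/2}f\|_F^2=\frac{112}3U .$$

Therefore $|\Gamma|\le\|b\|/\|a\|\le\sqrt{112/3}<6.2$.

**Part (ii), reduction.** Under D, an orthogonal change of the observations makes every $H\Lambda^jH^\top$ diagonal. The rows of $H$ then generate mutually orthogonal $\Lambda$-invariant subspaces. The model splits into independent one-sensor models and an unobserved part, and $U$ and $C$ are additive. It suffices to prove $-\frac23U\le C<2U$ for one sensor.

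Put $E_j=\int\rho_{\beta_j}|f|^2$, so that $U=\sum\Omega_jE_j$.

**The bound $C<2U$.** Let $b_j$ be the stable function with $\operatorname{Re}b_j=\rho_{\beta_j}\gamma$. By (S4) and (S6), $b=\sum\Omega_jb_j$. Expanding squares gives

$$4(2U-C)=4U-\|b\|^2+\|2a-b\|^2=\sum_j\Omega_j\big\{4E_j-\|b_j\|^2+\|b_j-b\|^2+\|2a-b\|^2\big\}. \tag{S7}$$

Lemma S1(b) gives $4E_j-\|b_j\|^2\ge-0.24\,\beta_jf(\beta_j)^2$. In particular, the term $j=0$ is nonnegative.

For $j\ge1$, write $\beta=\beta_j$ and $d=f(\beta)/2>0$. From (S1) and

$$\int\frac{\omega^2}{(\beta^2+\omega^2)^2(\lambda^2+\omega^2)}=\frac1{4\beta(\beta+\lambda)^2},$$

we get $b_j(\beta)=d$. Also $a(\beta)=2S(\beta)d>0$. By (S1) again,

$$\|b_j-b\|^2+\|2a-b\|^2\ge2\beta\big[\{d-b(\beta)\}^2+\{2a(\beta)-b(\beta)\}^2\big].$$

There are two cases.

- If $S(\beta)\ge1/2$, then $a(\beta)\ge d$. The bracket is at least $\{2a(\beta)-d\}^2/2\ge d^2/2$.
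- If $S(\beta)\le1/2$, Lemma S2 gives $b(\beta)\le a(\beta)\le d$. The bracket is at least $\{d-a(\beta)\}^2+a(\beta)^2\ge d^2/2$.

In both cases the two norms contribute at least $\beta d^2=0.25\,\beta f(\beta)^2$. Since $\Omega_j>0$ for some $j\ge1$, (S7) yields

$$4(2U-C)\ge0.01\sum_{j\ge1}\Omega_j\beta_jf(\beta_j)^2>0 .$$

**The bound $C\ge-\frac23U$.** In this step primes denote derivatives in $\omega$. By (S2), (S6) and $\mu_j\ge2x_j$,

$$\operatorname{Re}(a+b)=u\big(\phi+\tfrac12\omega\phi'\big)=u\sum\frac{\mu_j\lambda_j^2}{(\lambda_j^2+\omega^2)^2}\ge u(2\gamma+\omega\gamma').$$

So $\operatorname{Re}a\ge u(\gamma+\omega\gamma')$. As $\operatorname{Re}b=u\gamma\ge0$, integration by parts gives

$$C\ge2\int u^2\gamma(\gamma+\omega\gamma')=\int(u^2-2\omega uu')\gamma^2\ge-\int(\omega u')^2\gamma^2 .$$

By (S4) and Jensen's inequality, $(\omega u')^2\le\sum\Omega_j(\omega\rho_{\beta_j}')^2$. Lemma S1(c) now gives $C\ge-\frac23\sum\Omega_jE_j=-\frac23U$.

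**Part (iii).** Here $\sum\mu_j\delta_{\lambda_j}=\varepsilon^2\sum_{0<|n|\le N}\delta_{|n|^2}$. The constants $c$ below do not depend on $N$. Define

$$a_0=\frac12\sum\frac{\mu_j}{(s+\lambda_j)^2},\qquad b_0=\frac12\sum\frac{\mu_j}{\lambda_j(s+\lambda_j)}. \tag{S8}$$

Since $2x_j\le\mu_j$, comparison of lattice sums with integrals gives $|g(s)|\le c(1+|s|)^{-1/2}$ on $\operatorname{Re}s\ge0$. It also gives $|f|\le\gamma\le c(1+|\omega|)^{-1/2}$ on the imaginary axis.

By (S5), $0\le\mu_j/2-x_j\le c\mu_j\lambda_j^{-1/2}$. Hence

$$|f-a_0|+|\gamma-\operatorname{Re}b_0|\le c\sum_{n\ne0}\frac1{|n|(|n|^4+\omega^2)}\le\frac c{1+|\omega|}.$$

Also $|S-1|\le|g|$ and $1-u\le2|g|$. Therefore $\|a-a_0\|+\|b-b_0\|\le c$.

The impulse responses of $a_0$ and $b_0$ are $\frac12\varepsilon^2t\sum e^{-|n|^2t}$ and $\frac12\varepsilon^2\sum|n|^{-2}e^{-|n|^2t}$. Both are bounded by $c\min(N,t^{-1/2}e^{-t/2})$. As $t\to0$ with $tN^2\to\infty$, Riemann sums show that they are asymptotic to $c_0t^{-1/2}$ and $2c_0t^{-1/2}$, where $c_0=\varepsilon^2\pi^{3/2}/2$.

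Thus $\|a_0\|^2\sim2c_0^2\log N$, $\langle a_0,b_0\rangle\sim4c_0^2\log N$ and $\|b_0\|^2=O(\log N)$. The bounded differences change $U$ and $C$ by $O(\sqrt{\log N})$, so $C/U\to2$. ∎

### S5 | Proof of Theorem 3

If $H^\top H$ commutes with $\Lambda$, the model splits into scalar models. For decay rate $\lambda$ and observation coefficient $c\ne0$, put $\beta=\sqrt{\lambda^2+c^2}$. Then

$$a=\frac{\lambda(\beta-\lambda)}{(s+\lambda)(s+\beta)},\qquad b=\frac{\lambda(\beta-\lambda)}{\beta(s+\beta)},\qquad\frac CU=\frac\lambda\beta\in(0,1).$$

Additivity of $U$ and $C$ proves the first claim.

In general, $P\to\Lambda^{-1}/2$ and $\dot P\to-\Lambda^{-1}/2$ as $\varepsilon\to0$. So $a/\varepsilon^2\to a_0$ and $b/\varepsilon^2\to b_0$ in norm, where (S8) is formed from the unscaled $H$. With $c_{ij}=\operatorname{tr}(\mu_i\mu_j)=\|\Pi_iH^\top H\Pi_j\|_F^2$,

$$\|a_0\|^2=\sum_{i,j}\frac{c_{ij}}{2(\lambda_i+\lambda_j)^3},\qquad
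\langle a_0,b_0\rangle=\sum_{i,j}\frac{c_{ij}}{8\lambda_i\lambda_j(\lambda_i+\lambda_j)}. \tag{S9}$$

Since $4\lambda_i\lambda_j\le(\lambda_i+\lambda_j)^2$, the second sum exceeds the first unless $c_{ij}=0$ for all $i\ne j$. That happens exactly when $H^\top H$ commutes with $\Lambda$.

For the other bound, the impulse responses satisfy $a_0(t)=-tb_0'(t)$. Integration by parts gives $\langle a_0,b_0\rangle=\|b_0\|^2/2$. Hence $2\|a_0\|^2-\langle a_0,b_0\rangle=2\|a_0-b_0/2\|^2$. This is positive because the first impulse response vanishes at $t=0$ and the second does not. ∎

### S6 | Proofs of Theorem 4 and Corollary 5

Fix $h$ so small that $U_h>0$ and the assumed inequalities for $m$ also hold for $m_h$. For small $\delta$, the matrices $(I-K_\vartheta H)\mathcal M_\theta$, with $\theta,\vartheta\in\Theta$, contract a common norm.

The carried analysis state is then bounded by a geometrically weighted sum of past $|Y_t|$. The stationary forecast is a linear filter of past observations whose coefficients and their derivatives decay geometrically, uniformly on $\Theta^2$. Replacing the actual forecast by the stationary one therefore changes $\ell_k$ and its first two derivatives by a quantity whose supremum over $\Theta^2$ has bounded expectation.

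The Gaussian process $Y_t$ has summable autocovariances. So the entries of $L^{-1}\sum_{t\in\mathcal T_k}Y_{t-i}Y_{t-j}^\top$ have variance $O(1/L)$, uniformly in $i,j,k$. Summing over the filter coefficients gives

$$\mathbb E\sup_{\Theta^2}\big|\partial^\alpha(L^{-1}\ell_k-V)\big|\le cL^{-1/2},\qquad|\alpha|\le2. \tag{S10}$$

By (4), $V(\cdot|\vartheta)$ is uniformly strongly convex near one. For small $\delta$, its minimizer over $\Theta$ is the projection $\bar F(\vartheta)$ of $F(\vartheta)$ onto $\Theta$. Compare the first-order conditions for the two constrained minimizations. Strong convexity and (S10) give

$$\mathbb E|\tilde\theta^{(k)}-\bar F(\hat\theta^{(k-1)})|\le cL^{-1/2}. \tag{S11}$$

Put $G(\vartheta)=(1-\tau)\vartheta+\tau\bar F(\vartheta)$.

**Part (i).** The ratio $\{\bar F(\vartheta)-1\}/(\vartheta-1)$ lies between zero and a value of $F'$ on $\Theta$. For small $\delta$ this gives $|G(\vartheta)-1|\le\varrho|\vartheta-1|$. Iterating with (S11) proves the error bound.

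Now let $k/\log L\to\infty$, fix $J$, and put $Z_j=\sqrt L(\hat\theta^{(j)}-1)$. For $k-J\le j\le k$ we have $\limsup\mathbb E|Z_j|\le c$, with $c$ independent of $J$. For $k-J<j\le k$, (S11) shows that the minimizers are interior with probability tending to one. Expanding their first-order conditions, using (4) and (S10), gives

$$Z_j=m_hZ_{j-1}+\frac{\tau}{U_h\sqrt L}\sum_{t\in\mathcal T_j}\psi_t^\top W_1\nu_t+o_p(1),$$

where $\nu_t$ is the true innovation.

The summands are stationary ergodic martingale differences with variance $U_h$. By the martingale central limit theorem, the $J$ normalized sums converge jointly to independent normal variables. Iterate the display $J$ times, let $L\to\infty$, and then let $J\to\infty$. The limit is normal with variance $\tau^2U_h^{-1}\sum_{i\ge0}m_h^{2i}=\sigma^2$.

**Part (ii).** By (S11) and continuity, $\hat\theta^{(k)}\to\theta_k=G^k(\hat\theta^{(0)})$ in probability. Choose $1<\kappa<-m_h$. For small $\delta$ and $0<x\le\delta$,

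$$G(1+x)-1=(1-\tau)x+\tau\max\{F(1+x)-1,-\delta\}\le-\min\{\kappa x,(2\tau-1)\delta\}.$$

The symmetric inequality holds for $x<0$. The errors therefore alternate in sign and grow geometrically until they reach $(2\tau-1)\delta$, below which they cannot return. ∎

**Corollary 5.** Theorem 2(ii) gives $1-3\tau<m\le1-\tau/3$, so $|m|<1$ when $0<\tau\le2/3$. If $\tau>2/3$, Theorem 2(iii) supplies a one-sensor model with $m<-1$.

For $\tau=1/2$ we have $|m|\le5/6<6/7$ and $\sigma^2=1/\{U_h(1-\Gamma_h)(3+\Gamma_h)\}$. On $[-2,2/3]$, the product $(1-\Gamma)(3+\Gamma)$ is at least $11/9>6/5$. Lemma 1 completes the proof. ∎

### S7 | Proof of Proposition 6

We use three complex states and one complex sensor. Passing to real and imaginary parts doubles both $U$ and $C$. For large $N$ and small $\lambda>0$, put

$$v(s)=1+\frac i{2(s+N)}\pm\frac{iN^{-3/2}}{s+1},\qquad g=\frac v{s+\lambda}.$$

On $\operatorname{Re}s\ge0$, $v\to1$ uniformly as $N\to\infty$, so $1+g$ has no zeros there. On the imaginary axis, $|2\omega\operatorname{Im}v|\le\frac12+N^{-3/2}$. Hence

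$$\phi:=|1+g|^2-1=\frac{|v|^2+2\lambda\operatorname{Re}v+2\omega\operatorname{Im}v}{\lambda^2+\omega^2}>0 .$$

Factoring this rational function gives $\phi=|H(s+\Lambda)^{-1}B|^2$, with $\Lambda=\operatorname{diag}(\lambda,1,N)$, $H=(1,1,1)$ and some $B\in\mathbb C^3$. Take $Q=BB^*$. Formulas (3) and (S2) remain valid for this singular $Q$. By uniqueness of the spectral factor, its return difference is $1+g$.

From (3),

$$a=\frac{\lambda v/(s+\lambda)+s\,dv/ds}{s+\lambda+v},\qquad\operatorname{Re}b=\frac{\lambda\operatorname{Re}v+\omega\operatorname{Im}v}{|s+\lambda+v|^2}.$$

As $\lambda\to0$, these converge in $L^2$ to $s(dv/ds)/(s+v)$ and $\omega\operatorname{Im}v/|s+v|^2$.

Now let $N\to\infty$ in these limits. Then $N^{3/2}a$ is bounded in $L^2$ and converges weakly to $\mp is/(1+s)^3$. Also $2N\operatorname{Re}b\to\omega/(1+\omega^2)$ in $L^2$. Thus $U=O(N^{-3})$, while

$$N^{5/2}C\to\pm\int\frac{\omega^2(1-3\omega^2)}{(1+\omega^2)^4}=\mp\frac1{16}.$$

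So $\Gamma$ takes arbitrarily large values of either sign. Since $\Gamma$ is continuous in $Q$, adding a small multiple of $I$ makes $Q$ positive definite and preserves the conclusion. ∎
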